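# On the Cost of Approximate Complementarity in Generalized Nash Equilibrium Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

Sequential stationarity conditions for Generalized Nash Equilibrium Problems (GNEPs) differ in how they measure complementarity, and each one suggests a stopping test. We show that the test associated with the complementary approximate KKT (CAKKT) condition can be far harder to pass than the one associated with the approximate gradient projection (AGP) condition.

Consider convex games on cubes, with polynomial data of degree at most four, in which every player always has a strictly feasible response. Passing the AGP test is in PPAD, even for exponentially small tolerances. Approximating a point that passes the CAKKT test with the fixed tolerance $1/8$ is $\mathrm{FIXP}_a$-complete, that is, as hard as approximating an exact equilibrium.

For feasible games with shared convex constraints, strategy sets of diameter at most one and pseudo-gradients of norm at most one, we determine the worst-case size $\Lambda$ of the multipliers that the CAKKT test with tolerance $\varepsilon$ requires. No constraint qualification is assumed. For monotone games of arbitrary dimension, $\log\log\Lambda=\Theta(1/\varepsilon)$. For a fixed number $n\ge2$ of variables and possibly nonconvex objectives, $\log\Lambda=\Theta(\varepsilon^{-(n+1)/2})$. These results give lower bounds on the outer iterations of the hyperbolic augmented Lagrangian method, and of the safeguarded method with a fixed penalty growth factor. With common multipliers, the latter attains both orders, up to a logarithmic factor in the second case.

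**Keywords:** Stationary conditions; complementarity; augmented Lagrangian; generalized Nash equilibrium; worst-case complexity.

## 1 Introduction

In a generalized Nash equilibrium problem, both the cost and the admissible decisions of each agent depend on what the other agents do. There are $N$ players, and player $\nu$ solves

$$\text{minimize}_{x^\nu}\ f^\nu(x)\quad\text{subject to}\quad g_i^\nu(x)\le0,\ i=1,\dots,m_\nu,\quad x^\nu\in C_\nu. \tag{GNEP}$$

Here $x=(x^\nu,x^{-\nu})\in\mathbb R^n$, and the rivals' variables $x^{-\nu}$ are held fixed. An equilibrium is a point at which all $N$ problems are solved simultaneously.

Algorithms for (GNEP) stop when the Karush–Kuhn–Tucker (KKT) conditions hold approximately. Building on [5, 17], Mallma Ramirez, Navarro Rojas and Ramos [19] carried a hierarchy of such conditions from nonlinear programming to games. It includes the AGP condition of [20] and the stronger CAKKT condition of [1], which requires every product $\lambda_i^\nu g_i^\nu(x)$ to be small. They prove that feasible limit points of the safeguarded augmented Lagrangian method satisfy AGP. They obtain CAKKT under an additional Łojasiewicz-type inequality. For their hyperbolic method (HALA), they obtain CAKKT under an additional boundedness assumption.

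This leaves open how large the gap between the two conditions is, and whether a better algorithm could close it. We show that the gap belongs to the games themselves, and we measure it. Our results are the following.

1. For convex polynomial games on cubes with strictly feasible responses, passing the AGP test is in PPAD. Approximating a point that passes the CAKKT test is $\mathrm{FIXP}_a$-complete for every fixed tolerance in $[0,1/8]$. Hardness holds for two players with a strongly monotone affine pseudo-gradient. See Theorems 4.1 and 4.2.

2. For normalized feasible games with shared convex constraints, we find the worst-case order of the multipliers required by the CAKKT test, both for monotone games and in each fixed dimension $n\ge 2$. See Theorem 5.1. For instance, the zero-sum game $\langle x^1,x^2\rangle$ on two balls of high dimension, with one shared convex quadratic constraint that has a Slater point, can require multipliers of size $\exp(\exp(c/\varepsilon))$. For normalized convex optimization problems, $\exp(O(1/\varepsilon))$ always suffices.

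3. We turn these estimates into lower bounds on the number of outer iterations of both methods of [19]. For shared constraints we prove nearly matching upper bounds for the safeguarded method with common multipliers, without a constraint qualification or a Łojasiewicz inequality. See Theorems 6.1 and 6.2.

The outer iteration bounds of [3, 11] for nonlinear programming use complementarity tests that do not control the products. The bounds of [16] concern approximate solutions of monotone games with linear constraints. The distinction between PPAD and $\mathrm{FIXP}_a$ is due to Etessami and Yannakakis [7]. Membership results for convex games appear in [10, 22], and our two membership proofs follow the same fixed-point approach. In [7], a small residual is the easier requirement and proximity to an exact solution is the harder one. The new point in Theorem 4.2 is that a standard residual test with a constant tolerance is on the harder side.

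Section 2 collects the tools that we use, and Section 3 defines the two tests. Section 4 treats general convex games, and Section 5 treats shared constraints. Section 6 deals with augmented Lagrangian methods. Section 7 contains closing remarks.

**Notation.** We write $\|\cdot\|$ for the Euclidean norm, which is also used for distances and diameters unless stated otherwise. For a vector $v$, we put $v_+=\max\{v,0\}$ and $v_-=\max\{-v,0\}$. The vector of ones is $\mathbf 1$, and $\Pi$ is the projection onto a unit cube. The normal cone to a convex set $Q$ is $N_Q$. The transposed Jacobian of $g$ is $\nabla g$, and $\log$ is the natural logarithm.

## 2 Basic notions and preliminaries

Throughout, the functions in (GNEP) are $C^1$, and the sets $C_\nu$ are nonempty, compact and convex. Put $C=C_1\times\dots\times C_N$. The *pseudo-gradient* is $F=(\nabla_{x^\nu}f^\nu)_{\nu=1}^N$.

**Definition 2.1.** We say that the game

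1. is *convex* if $f^\nu$ and $g_i^\nu$ are convex in $x^\nu\in C_\nu$ for every choice of the rivals in their sets;
2. has *feasible responses* if for every $\nu$ and $x\in C$ there is $y^\nu\in C_\nu$ with $g^\nu(y^\nu,x^{-\nu})\le0$, and *strictly feasible responses* if these inequalities can all be made strict;
3. has *shared convex constraints* if all $g^\nu$ equal one map $g$ whose components are convex in $x$, and $g(x)\le0$ for some $x\in C$;
4. is *monotone* if $\langle F(x)-F(y),x-y\rangle\ge0$ on $C$;
5. is *normalized* if $\operatorname{diam}C\le1$ and $\|F\|\le1$ on $C$.

Item 3 does not require convex objectives, and item 5 does not restrict the constraints.

We use the following known results.

**(R1)** If $Q$ is nonempty, compact and convex and $H$ is continuous, then $0\in H(x)+N_Q(x)$ for some $x\in Q$; see [8].

**(R2)** The following facts are from [7].

- Consider a family of self-maps $\Psi$ of unit cubes that can be evaluated in polynomial time and have Lipschitz constants of polynomial bit size. Finding a rational $x$ with $\|x-\Psi(x)\|\le\delta$, with $\delta$ given in binary, is in PPAD.
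- Let a self-map of a unit cube be given by a circuit over $\{+,-,\times,\max,\min\}$ with rational constants. Finding a rational point within $2^{-k}$ of an exact fixed point, with $k$ given in unary, is in $\mathrm{FIXP}_a$.
- Finding a rational point within $2^{-k}$ of a mixed Nash equilibrium of a finite three-player game is $\mathrm{FIXP}_a$-complete.

**(R3)** There is an integer $c_*$ with the following property. Let a nonempty compact set be described by equations and weak inequalities between rational polynomials of degree at most six. Suppose that the number of variables and the total bit size are at most $L$. Then the minimum of any coordinate on this set is either zero or at least $2^{-2^{c_*L}}$ in absolute value. This follows from the main theorem of [14].

**(R4)** For vectors $p_k,q_k$ in a Euclidean space,

$$\Big|\sum_{k\ne l}\frac{\langle p_k,q_l\rangle}{l-k}\Big|\le\pi\Big(\sum_k\|p_k\|^2\Big)^{1/2}\Big(\sum_l\|q_l\|^2\Big)^{1/2}.$$

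This is Hilbert's inequality [12], applied to each coordinate.

**(R5)** Given $K\ge2$ vectors of norm at most one and $\xi\in(0,1)$, there is a linear map into dimension $O(\xi^{-2}\log K)$ that changes all their inner products and squared norms by at most $\xi$; see [15].

**(R6)** Let $A$ be a closed subset of a compact metric space $Q$. If a continuous map from $A$ to a sphere is homotopic to a map that extends continuously to $Q$, then it also extends continuously to $Q$. This is Borsuk's theorem; see [13].

## 3 Stationarity Tests for GNEPs

**Definition 3.1.** Let $\varepsilon\in[0,1)$, $x\in C$ and $\lambda^\nu\in\mathbb R^{m_\nu}_+$. Suppose that, for every $\nu$,

$$\operatorname{dist}\big(0,\nabla_{x^\nu}f^\nu(x)+\nabla_{x^\nu}g^\nu(x)\lambda^\nu+N_{C_\nu}(x^\nu)\big)\le\varepsilon,\qquad \|g^\nu(x)_+\|_\infty\le\varepsilon. \tag{1}$$

We call $(x,\lambda)$

1. an *$\varepsilon$-AGP pair* if, in addition, $\langle\lambda^\nu,g^\nu(x)_-\rangle\le\varepsilon$ for every $\nu$;
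2. an *$\varepsilon$-CAKKT pair* if, in addition, $\sum_i\lambda_i^\nu|g_i^\nu(x)|\le\varepsilon$ for every $\nu$.

We denote by $\Lambda(\varepsilon)$ the infimum of $\max_{\nu,i}\lambda_i^\nu$ over all $\varepsilon$-CAKKT pairs of the game.

The limits of such points $x$ as $\varepsilon\to0$ are the AGP-GNEP and CAKKT-GNEP points of [19, Definition 3.2]. The players may use different multipliers even for a shared constraint. Thus a lower bound on $\Lambda(\varepsilon)$ restricts the output of every algorithm that uses the CAKKT test.

We record two consequences of convexity. Suppose that the distance in (1) is at most $\delta$ and that $g^\nu$ is convex in $x^\nu$. Then, for all $y^\nu\in C_\nu$,

$$\langle\nabla_{x^\nu}f^\nu(x),y^\nu-x^\nu\rangle\ge\langle\lambda^\nu,g^\nu(x)-g^\nu(y^\nu,x^{-\nu})\rangle-\delta\|y^\nu-x^\nu\|. \tag{2}$$

For shared convex constraints and a common multiplier $\lambda\ge0$ with $\operatorname{dist}(0,F(x)+\nabla g(x)\lambda+N_C(x))\le\delta$, we have in the same way

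$$\langle F(x),y-x\rangle\ge\langle\lambda,g(x)-g(y)\rangle-\delta\|y-x\|,\qquad y\in C. \tag{3}$$

**Remark 3.1.** In a convex game, the weaker test already certifies an approximate equilibrium. By (2) and the convexity of $f^\nu$, no feasible response lowers a player's cost at an $\varepsilon$-AGP pair by more than $(1+\operatorname{diam}C)\varepsilon$.

## 4 Complexity of the Tests for Convex GNEPs

In this section a *polynomial game* is a convex game with $C=[0,1]^n$ whose data are explicitly given rational polynomials of degree at most four. Convexity and the assumptions on responses are promises on the input.

### 4.1 On the AGP test

**Theorem 4.1.** *Given a polynomial game with feasible responses and a rational $\varepsilon\in(0,1)$ in binary, finding a rational $\varepsilon$-AGP pair is in PPAD.*

*Proof.* Compute from the coefficients a rational bound $M\ge\max_C\|F\|$. Put $\rho=n(M+1)/\varepsilon^2$ and

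$$\lambda^\nu(x)=\rho\,g^\nu(x)_+,\qquad H(x)=\big(\nabla_{x^\nu}f^\nu(x)+\nabla_{x^\nu}g^\nu(x)\lambda^\nu(x)\big)_\nu .$$

The map $H$ can be evaluated in polynomial time and has a computable Lipschitz bound $L_H$ of polynomial bit size. By (R2), it is in PPAD to find $\tilde x$ such that $x=\Pi(\tilde x-H(\tilde x))$ satisfies $\|x-\tilde x\|\le\varepsilon/(1+L_H)$.

Since $\tilde x-H(\tilde x)-x\in N_C(x)$, we obtain $\operatorname{dist}(0,H(x)+N_C(x))\le\varepsilon$. Inequality (2) at a feasible response gives $\rho\|g^\nu(x)_+\|^2\le\sqrt n(M+1)$, so (1) holds. Finally, $\langle\lambda^\nu(x),g^\nu(x)_-\rangle=0$. □

### 4.2 On the CAKKT test

We will see that CAKKT multipliers may be too long to write down. We therefore ask only for the leading digits of the primal point.

**Problem CAKKT$(\varepsilon)$.** Given a polynomial game with strictly feasible responses and an integer $k$ in unary, find a rational $\hat x$ such that $\|\hat x-x\|_\infty\le2^{-k}$ for some $\varepsilon$-CAKKT pair $(x,\lambda)$.

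Hardness rests on two propositions. The first shows that one player can force the other to solve a complementarity problem to an accuracy unrelated to $\varepsilon$.

Let $P:[0,1]^q\to\mathbb R^q$ and $\Delta:[0,1]^q\to(0,1/8]$ be polynomial maps such that

$$P_j(y)\ge\tfrac12\quad\text{whenever } y_j=1. \tag{4}$$

Consider the two-player game

$$\begin{aligned}&\min_{y\in[0,1]^q}\ \tfrac12\|y-3z+\mathbf 1\|^2,\\ &\min_{z\in[0,1]^q}\ \tfrac32\|z-2\cdot\mathbf 1\|^2\quad\text{subject to}\quad z_jP_j(y)-\Delta(y)\le0,\ \ j=1,\dots,q.\end{aligned} \tag{5}$$

The constraints are affine in $z$, and $z=0$ is always strictly feasible. The pseudo-gradient $(y-3z+\mathbf 1,\ 3z-6\cdot\mathbf 1)$ is strongly monotone, because the quadratic form $a^2-3ab+3b^2$ is positive definite.

**Proposition 4.1.** *Every $\frac18$-CAKKT pair $(y,z,\lambda)$ of (5) satisfies $P_j(y)>0$ for all $j$. Moreover,*

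$$y_j>0\quad\Longrightarrow\quad P_j(y)\le6\Delta(y)\ \text{ and }\ \lambda_j\ge\frac{3}{8\Delta(y)}.$$

*Proof.* On a unit cube, (1) has two consequences for each of a player's coordinates. If the coordinate is positive, the corresponding partial derivative of the Lagrangian is at most $1/8$. If the coordinate is less than one, that derivative is at least $-1/8$.

Suppose that $z_j=1$. The first player's derivative is then $y_j-2\le-1$, so $y_j=1$. By (4), the $j$th constraint is violated by at least $3/8$, contradicting (1). Hence $z_j<1$, and the second player's condition gives

$$\lambda_jP_j(y)\ge3(2-z_j)-\tfrac18>2.$$

In particular, $P_j(y)>0$.

If $y_j>0$, then $y_j-3z_j+1\le1/8$, so $z_j>1/4$. The bound on the $j$th product now yields

$$\lambda_j\Delta(y)\ge z_j\lambda_jP_j(y)-\tfrac18\ge\tfrac3{16}\lambda_jP_j(y).$$

Both conclusions follow. □

Next we let the tolerance $\Delta$ depend on the residuals that it controls. Fix an integer $T\ge0$. Suppose that $y$ contains coordinates $t_0,\dots,t_T$, whose components of $P$ are

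$$e_0=t_0-\tfrac12,\qquad e_i=t_i-\tfrac12t_{i-1}^2\quad(1\le i\le T).$$

These components satisfy (4). Define

$$\Delta=\gamma\Big(t_T^2+\sum_{i=0}^Te_i^2\Big),\qquad\gamma=\frac1{72(T+2)}. \tag{6}$$

Since $|e_i|\le1$, we have $\Delta\le1/72$. Also $\Delta>0$ on the whole cube, because $e_0=\dots=e_T=0$ implies $t_T>0$.

**Proposition 4.2.** *With the choice (6), every $\frac18$-CAKKT pair of (5) satisfies*

$$P_j(y)\ge0,\quad y_jP_j(y)\le2^{-2^T}\quad(j=1,\dots,q),\qquad \max_j\lambda_j\ge2^{2^T}.$$

*Proof.* Proposition 4.1 gives $e_i>0$. This implies $t_i>0$, and therefore $e_i\le6\Delta$. Substituting in (6), we get

$$\Delta\le\gamma t_T^2+36\gamma(T+1)\Delta^2\le\gamma t_T^2+\Delta/2.$$

Thus $\Delta\le2\gamma t_T^2\le t_T/72$.

We claim that $t_i\le2^{-2^i}+12\Delta$ for all $i$. This is clear for $i=0$. If it holds for $i-1$, then

$$t_i\le\tfrac12\big(2^{-2^{i-1}}+12\Delta\big)^2+6\Delta\le2^{-2^i}+144\Delta^2+6\Delta\le2^{-2^i}+8\Delta,$$

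which proves the claim. Hence $72\Delta\le2^{-2^T}+12\Delta$, that is, $\Delta\le2^{-2^T}/60$. Proposition 4.1 now gives all the assertions, the last one because $t_0>0$. □

Taking $y=(t_0,\dots,t_T)$ gives an unconditional lower bound.

**Corollary 4.1.** *For every even $n\ge 2$ there is a two-player polynomial game with $n$ variables, description size polynomial in $n$, strictly feasible responses and a strongly monotone affine pseudo-gradient, such that $\log_2\Lambda(1/8)\ge2^{n/2-1}$.*

We can now prove the main theorem of this section.

**Theorem 4.2.** *For every fixed $\varepsilon\in[0,1/8]$, Problem CAKKT$(\varepsilon)$ is $\mathrm{FIXP}_a$-complete. It is already hard for games of the form (5).*

*Proof.* We prove hardness in three steps and membership in a fourth. Every $\varepsilon$-CAKKT pair is a $\frac18$-CAKKT pair, so Proposition 4.2 applies.

*Step 1: From a finite game to a problem on a cube.* Take a finite three-player game. By duplicating actions, we may assume that each player has at least two. Let $p_{ia}\in[0,1]$ be the weight of action $a$ of player $i$. Let $U_{ia}(p)$ be the payoff of that action, which is bilinear in the weights of the other two players. Multiply all these polynomials by a small positive rational and add $1/2$, so that $0<U_{ia}<1$ on the whole cube.

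Introduce $v_1,v_2,v_3\in[0,1]$ and write $u=(p,v)\in[0,1]^r$. Define a map $G$ of degree at most two by

$$G_{p_{ia}}(u)=v_i-U_{ia}(p),\qquad G_{v_i}(u)=1-\sum_ap_{ia}.$$

We claim that $u=\Pi(u-G(u))$ implies that $p$ is a Nash equilibrium. This equation says that $G_j(u)\le0$ if $u_j>0$, and $G_j(u)\ge0$ if $u_j<1$.

If $v_i=0$, then all $p_{ia}=1$, so $G_{v_i}<0$, a contradiction. If $v_i=1$, then all $p_{ia}=0$, so $G_{v_i}>0$, again a contradiction. Hence $0<v_i<1$ and $\sum_ap_{ia}=1$. If $p_{ia}>0$ and $b\ne a$, then $p_{ib}<1$, so $U_{ia}\ge v_i\ge U_{ib}$. The claim follows.

*Step 2: From the cube to a complementarity problem.* Compute from the coefficients a rational $W\ge2+\max_j\max_{[0,2]^r}|G_j|$. For $(\alpha,w)\in[0,1]^{2r}$, put

$$P_{\alpha_j}=2\alpha_j-1+Ww_j,\qquad P_{w_j}=Ww_j-1+2\alpha_j-G_j(2\alpha).$$

These components satisfy (4). Call $(\alpha,w)$ *exact* if each of them is nonnegative and has zero product with its own variable. At an exact point, $u=2\alpha$ satisfies

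$$Ww_j=(1-u_j+G_j(u))_+,\qquad u_j=(1-Ww_j)_+.$$

Eliminating $w$ gives $u=\Pi(u-G(u))$. By Step 1, every exact point encodes a Nash equilibrium.

*Step 3: From a constant tolerance to an exact point.* Form the game (5) with $y=(\alpha,w,t_0,\dots,t_T)$ and with $\Delta$ as in (6). Its data have degree at most four. Take a $\frac18$-CAKKT pair, and let $Q\subset[0,1]^{2r}$ be a closed dyadic cube of side $2^{-k}$ that contains its part $(\alpha,w)$.

Consider the compact set of all $(\alpha',w',s)\in Q\times[0,1]$ at which the components from Step 2 are nonnegative and their products with their own variables are at most $s$. Its description size is bounded by a number $L$ that is polynomial in $k$ and in the size of the finite game. This bound does not depend on $Q$ or $T$.

Choose $T=c_*L+1$. By Proposition 4.2, the set contains a point with $s=2^{-2^T}$. By (R3), the minimum of $s$ is zero, so $Q$ contains an exact point. A solution of CAKKT$(\varepsilon)$ therefore gives a vector within $2^{2-k}$ of a Nash equilibrium in the maximum norm. The construction takes polynomial time, and hardness follows from (R2).

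*Step 4: Membership.* It suffices to approximate an exact KKT point. For each $\nu$, let $X_\nu$ be the set of $(x,\theta_0,\theta)$ such that $x\in C$, $(\theta_0,\theta)$ lies in the unit simplex, $\theta_ig_i^\nu(x)\ge0$ for all $i$, and

$$x^\nu_jD_j\le0\le(1-x_j^\nu)D_j\ \text{ for all } j,\qquad D=\theta_0\nabla_{x^\nu}f^\nu(x)+\nabla_{x^\nu}g^\nu(x)\theta .$$

The displayed inequalities mean that $0\in D+N_{C_\nu}(x^\nu)$. The set $X_\nu$ is compact. It is nonempty, since we may take $\theta_0=1$ and let $x^\nu$ minimize $f^\nu(\cdot,x^{-\nu})$ on $C_\nu$.

If $\theta_0=0$ at a point of $X_\nu$, then $x^\nu$ minimizes $\langle\theta,g^\nu(\cdot,x^{-\nu})\rangle$ on $C_\nu$, and the minimum is nonnegative. This contradicts strict feasibility. By (R3), we have $\theta_0\ge1/M$ on every $X_\nu$, where $M=2^{2^{c_*L'}}$ and $L'$ is polynomial in the input size.

Repeated squaring computes $M$ with polynomially many gates. Hence the self-map of a unit cube given by

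$$x^\nu\mapsto\Pi\big(x^\nu-\nabla_{x^\nu}f^\nu(x)-M\nabla_{x^\nu}g^\nu(x)\xi^\nu\big),\qquad \xi^\nu\mapsto\Pi(\xi^\nu+g^\nu(x))$$

has a circuit of polynomial size. At a fixed point put $\lambda^\nu=M\xi^\nu$. Then $\lambda_i^\nu g_i^\nu(x)\ge0$, and $x$ together with $(1,\lambda^\nu)/(1+\|\lambda^\nu\|_1)$ belongs to $X_\nu$. Thus $1+\|\lambda^\nu\|_1\le M$, and every $\xi_i^\nu$ is less than one. It follows that $g^\nu(x)\le0$, so $(x,\lambda)$ is a KKT pair. Membership follows from (R2). □

## 5 Multipliers for GNEPs with Shared Constraints

In this section all games are normalized and have shared convex constraints, and $\varepsilon\in(0,1)$. We will bound $\Lambda(\varepsilon)$ independently of the constraints and show that the bounds have the right order.

### 5.1 On upper bounds

**Definition 5.1.** An *$\eta$-ladder* is a sequence $x_1,\dots,x_K\in C$ with

$$\langle F(x_k),x_l-x_k\rangle\ge\eta\quad\text{whenever }k<l.$$

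We write $\operatorname{lad}(\eta)$ for the greatest length of an $\eta$-ladder.

Triangular patterns of this kind have been used to analyze double oracle methods [2]. The logarithm behind item (b) below is the one that governs triangular truncation [18], which also appears in the study of nested Galerkin solutions [9].

**Proposition 5.1.** *Let $0<\eta\le1$.*

*(a) If $F$ is the gradient of a convex function, then $\operatorname{lad}(\eta)\le1+1/\eta$.*

*(b) If the game is monotone, then $\operatorname{lad}(\eta)\le\exp(1+\pi/\eta)$.*

*(c) In all cases $\operatorname{lad}(\eta)\le c_n\eta^{-(n+1)/2}$, where $c_n$ depends only on $n$.*

*Proof.* Take a ladder of length $K$ and put $a_{kl}=\langle F(x_k),x_l-x_k\rangle$.

(a) The convex function increases by at least $\eta$ at each step, and its oscillation on $C$ is at most one.

(b) Monotonicity gives $a_{lk}\le-a_{kl}\le-\eta$ for $k<l$. Hence

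$$\sum_{k\ne l}\frac{a_{kl}}{l-k}\ge2\eta\sum_{j=1}^{K}\frac{K-j}{j}\ge2\eta K(\log K-1).$$

On the other hand, $a_{kl}=\langle p_k,q_l\rangle$ with $p_k=(F(x_k),\langle F(x_k),x_1-x_k\rangle)$ and $q_l=(x_l-x_1,1)$. These vectors have norm at most $\sqrt2$. By (R4) the sum is at most $2\pi K$, which gives the bound.

(c) For $k<K$ put $d_k=-F(x_k)/\|F(x_k)\|$, so that $\langle d_k,x_l-x_k\rangle\le-\eta$ for $l>k$. Consider the cap

$$Z_k=\{y:\ \|y-x_k\|\le1,\ \langle d_k,y-x_k\rangle>1-\eta\}.$$

It misses the unit ball centered at $x_l$ for every $l>k$. Thus the caps are pairwise disjoint, and they lie in a ball of radius two. Up to a null set, each contains a cone of height $\eta$ and base radius $\sqrt\eta$. Comparing volumes completes the proof. □

**Proposition 5.2.** *We have $\log_2\Lambda(\varepsilon)\le\operatorname{lad}(\varepsilon/2)$.*

*Proof.* Let $K=\operatorname{lad}(\varepsilon/2)$ and $s_j=2^{-j}\varepsilon$ for $j=0,\dots,K$. By (R1), the variational inequality for $F$ on $\{x\in C:g(x)\le s_j\mathbf 1\}$ has a solution $x_j$. The relaxed constraints satisfy Slater's condition. Hence there is a vector $\lambda_j\ge0$ such that

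$$0\in F(x_j)+\nabla g(x_j)\lambda_j+N_C(x_j),\qquad \lambda_{j,i}\,(g_i(x_j)-s_j)=0\ \text{ for all } i.$$

In particular, $\sum_i\lambda_{j,i}|g_i(x_j)|=s_j\|\lambda_j\|_1$. For $l>j$, inequality (3) gives

$$\langle F(x_j),x_l-x_j\rangle\ge(s_j-s_l)\|\lambda_j\|_1\ge\tfrac12s_j\|\lambda_j\|_1.$$

These $K+1$ points cannot form an $\varepsilon/2$-ladder, so $s_j\|\lambda_j\|_1\le\varepsilon$ for some $j$. With the multiplier $\lambda_j$ for every player, we obtain an $\varepsilon$-CAKKT pair, and $\|\lambda_j\|_1\le2^j\le2^K$. □

In particular, $\log_2\Lambda(\varepsilon)\le1+2/\varepsilon$ for every normalized feasible convex optimization problem, however badly its constraints are conditioned. The much larger lower bounds below therefore come from the interaction between players.

### 5.2 On monotone games

**Proposition 5.3.** *There is $c>0$ such that the following holds for all sufficiently small $\varepsilon$. The game $f^1=-f^2=\langle x^1,x^2\rangle$, on two balls of radius $1/4$ in a suitable dimension, admits a single shared convex constraint with a Slater point for which*

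$$\Lambda(\varepsilon)\ge\exp(\exp(c/\varepsilon)).$$

*The constraint can be chosen quadratic. Alternatively, it can be chosen $C^1$ and piecewise quadratic, with $n=O(\varepsilon^{-3})$.*

*Proof.* Put $\eta=640\varepsilon$ and $K=\lfloor\exp(1/(32\eta)-2)\rfloor$, and take $\varepsilon$ so small that $K\ge2$. On any space $\mathbb R^d\times\mathbb R^d$, let $S(a,b)=(-b,a)$. This map is orthogonal and skew-symmetric.

*Step 1: A long ladder.* We construct vectors $y_1,\dots,y_K$ with

$$\|y_k\|\le\tfrac14,\qquad \eta\le\langle Sy_k,y_l\rangle\le2\eta\quad(k<l). \tag{7}$$

We use the classical trigonometric factorization of the sign matrix; see [21]. Let $\omega_j=(2j-1)\pi/K$. For integers $0<u<K$,

$$\cot(\omega/2)\sin(u\omega)=1+\cos(u\omega)+2\sum_{i=1}^{u-1}\cos(i\omega),\qquad \sum_{j=1}^K\cos(u\omega_j)=0 .$$

Sum the first identity over $\omega=\omega_1,\dots,\omega_K$ and pair $j$ with $K+1-j$. With $c_j=\frac2K\cot(\omega_j/2)>0$ for $j\le K/2$, we obtain

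$$\sum_{j\le K/2}c_j\sin(u\omega_j)=1,\qquad \sum_{j\le K/2}c_j\le\frac4\pi\sum_{j\le K/2}\frac1{2j-1}\le2+\log K .$$

For $\theta>0$ let $y_k=(a_k,b_k)$, where $a_k=(\sqrt{\theta c_j}\cos k\omega_j)_{j\le K/2}$ and $b_k=(\sqrt{\theta c_j}\sin k\omega_j)_{j\le K/2}$. Then

$$\langle Sy_k,y_l\rangle=\langle a_k,b_l\rangle-\langle b_k,a_l\rangle=\theta\quad(k<l),\qquad \|y_k\|^2\le\theta(2+\log K).$$

Note that $2\eta(2+\log K)\le1/16$. We make one of two choices.

- *Quadratic case.* Take $\theta=\eta$ and $\psi(t)=t^2$. Then (7) holds, and all its inner products equal $\eta$.
- *Low-dimensional case.* Take $\theta=3\eta/2$ and $\psi(t)=t_+^2$. Apply (R5) with $\xi=\eta/4$ to the vectors $a_k,b_k$. Their images satisfy (7), in dimension $O(\eta^{-2}\log K)=O(\varepsilon^{-3})$.

*Step 2: The game.* An orthogonal change of the second player's variables does not affect Definition 3.1. We may therefore use $f^1=-f^2=\langle x^1,Sx^2\rangle$, for which $F(x)=(F_1(x),F_2(x))=(Sx^2,Sx^1)$. This game is monotone and normalized. Define

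$$\ell_j(y)=1-\frac{\langle Sy_j,y\rangle}{\eta},\qquad g_0(y)=\sum_{j=1}^{K-1}2^{-j}\psi(\ell_j(y)),$$

$$g(x)=g_0(x^1)+\varepsilon^{-1}\|x^1-x^2\|^2-\beta,\qquad\beta=2^{-K}\varepsilon .$$

In both cases $\psi(\ell_j(y_k))$ equals zero for $j<k$, equals one for $j=k$, and is at most nine for $j>k$. Therefore

$$g_0(y_k)\le10\cdot2^{-k},\qquad g_0(y_K)=0.$$

In particular, $(y_K,y_K)$ is a Slater point.

*Step 3: Combining the two multipliers.* Let $(x,\lambda^1,\lambda^2)$ be an $\varepsilon$-CAKKT pair. Choose $w_1,w_2\ge0$ with $w_1+w_2=1$ and $w_1\lambda^1=w_2\lambda^2$. Call this common value $\lambda$. Then $\lambda\le\min\{\lambda^1,\lambda^2\}$, so $\lambda|g(x)|\le\varepsilon$.

For $\|y\|\le1/4$, condition (1) gives $\langle F_\nu(x)+\lambda^\nu\nabla_{x^\nu}g(x),y-x^\nu\rangle\ge-\varepsilon/2$. Take the weighted sum and use the joint convexity of $g$. This yields

$$\sum_\nu w_\nu\langle F_\nu(x),y-x^\nu\rangle\ge\lambda\big(g(x)-g(y,y)\big)-\frac\varepsilon2\ge-\lambda g_0(y)-\frac\varepsilon2 .$$

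From $g(x)\le\varepsilon$ we get $\|x^1-x^2\|\le2\varepsilon$. Since $\langle Sx^1,x^1\rangle=0$, each inner product on the left is at most $\langle Sx^1,y\rangle+\varepsilon$. Moreover, $\langle Sx^1,y_k\rangle=\eta(\ell_k(x^1)-1)$. Taking $y=y_k$, we conclude that

$$\eta\,\ell_k(x^1)\ge\eta-10\lambda2^{-k}-2\varepsilon,\qquad 1\le k<K. \tag{8}$$

*Step 4: Small multipliers fail the test.* Let $k\ge1$ be the smallest integer with $\lambda2^{-k}\le16\varepsilon$, and suppose that $k<K$. By (8), $\ell_k(x^1)\ge1/2$, so $g(x)\ge2^{-k-2}-\beta$.

If $k=1$, this contradicts $g(x)\le\varepsilon$. If $k>1$, minimality gives $\lambda2^{-k}>8\varepsilon$. Since $\lambda\beta\le\varepsilon$, we get $\lambda g(x)>\varepsilon$, which is again a contradiction.

Hence $k\ge K$ and $\lambda>2^K\varepsilon$. The result follows from the choice of $K$. □

### 5.3 On games of fixed dimension

The next construction uses nested convex sets that lose one small cap at a time. A related idea gives the convex counterexample to the Kurdyka–Łojasiewicz inequality in [4]. Here we also have to exclude approximate stationary points away from the caps.

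**Proposition 5.4.** *For every $n\ge2$ there is $c>0$ such that the following holds for all sufficiently small $\varepsilon$. There is a normalized game with $n$ scalar players, polynomial objectives that need not be convex, and one shared convex constraint, for which $\log\Lambda(\varepsilon)\ge c\,\varepsilon^{-(n+1)/2}$.*

*Proof.* Let $C$ be the cube of diameter one centered at the origin. Let $h$ be a constant multiple of $\varepsilon$, to be fixed below.

*Step 1: The constraint.* Write $x=(y,z)\in\mathbb R^{n-1}\times\mathbb R$, and introduce the coordinates

$$Y=y/\sqrt h,\qquad Z=\big(z-\tfrac12\|y\|^2\big)/h .$$

Choose $a>0$, depending only on $n$, such that the box $[0,a/\sqrt h]^{n-1}\times[0,a/h]$ in these coordinates corresponds to a subset of $\frac14C$.

Starting at the origin, traverse the points of the lattice $4\mathbb Z^n$ in this box along lattice edges, one layer at a time and without repeating a vertex. This gives a unit-speed path $(Y(t),Z(t))$, $0\le t\le K$, along which $Z$ is nondecreasing. Its length $K$ is at least a constant multiple of $h^{-(n+1)/2}$. Denote the corresponding point of $\frac14C$ by $x(t)$. Put

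$$\phi_j(x)=2+Z(j)-Z-\tfrac12\|Y-Y(j)\|^2,\qquad j=0,\dots,K,$$

$$g(x)=\sum_{j=0}^K2^{-j}\big(\phi_j(x)_+\big)^2+16n\operatorname{dist}\big(x,\tfrac12C\big)^2 .$$

The quadratic terms in $\phi_j$ cancel, so $\phi_j$ is affine in $x$, with $\|\nabla\phi_j\|\le2/h$. Thus $g$ is convex, nonnegative and $C^1$, and $g\ge1$ on the boundary of $C$.

*Step 2: Estimates along the path.* For $j=\lceil t\rceil$ we have $\phi_j(x(t))\ge3/2$. For every $j$ we have $\phi_j(x(t))\le2+(j-t)_+$.

Suppose that $j\le t$ and $\phi_j(x(t))>0$. Then the points of the lattice path at times $j$ and $t$ are at distance less than two in the maximum norm. Disjoint lattice edges are at distance at least four in that norm. As the path repeats no vertex, the two points lie on the same edge or on consecutive edges, so $t-j\le8$.

Summing the resulting series, we find an absolute constant $c_0$ such that

$$g(x(t))\ge2^{-t},\qquad \|\nabla g(x(t))\|\le\frac4h\sum_j2^{-j}\phi_j(x(t))_+\le\frac{c_0}{h}2^{-t}. \tag{9}$$

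Fix $h=3c_0\varepsilon$, and define the compact set

$$A=\Big\{x\in C:\ g(x)\le\varepsilon,\ \ g(x)\le2\varepsilon\|\nabla g(x)\|,\ \ \|\nabla g(x)\|\ge\frac{2^{-K}}{2\varepsilon}\Big\}.$$

By (9), the path violates the second inequality, so it avoids $A$.

We extend the path at both ends. From $x(K)$, increase $z$ by $2h$. This segment stays in $\frac12C$, and all $\phi_j$ decrease along it. Hence $\|\nabla g\|\le2^{-K}/(3\varepsilon)$ on the segment. It ends at a point $\bar x$ with $g(\bar x)=0$, so the constraint is feasible. From $x(0)$, decrease $z$ until a point $\tilde x\notin C$ is reached. On this segment $g\ge4$. We have thus joined $\bar x$ to $\tilde x$ by a path that avoids $A$.

*Step 3: The objectives.* On $A$, the vectors $\nabla g(x)$ and $x-\bar x$ are nonzero, and their inner product is nonnegative by convexity. The linear homotopy between them therefore never vanishes. Moving $\bar x$ along the path deforms the field $x-\bar x$ into $x-\tilde x$, again without zeros on $A$. The last field has no zero on $C$.

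By (R6), there is a continuous unit vector field $F_0$ on $C$ that equals $\nabla g/\|\nabla g\|$ on $A$. Approximate $\frac78F_0$ uniformly within $\frac18$ by a polynomial map $F$. Then $\|F\|\le1$ and $\|F-F_0\|\le1/4$ on $C$. Let $f^\nu$ be a polynomial antiderivative of the $\nu$th component of $F$ with respect to $x^\nu$.

*Step 4: The multipliers.* Let $(x,\lambda)$ be an $\varepsilon$-CAKKT pair, with $\sqrt n\,\varepsilon\le1/4$. Put $D=\operatorname{diag}(\lambda^1,\dots,\lambda^n)$ and $\bar\lambda=\max_\nu\lambda^\nu$. Since $g(x)\le\varepsilon$, the point $x$ is interior to $C$, and (1) gives

$$\|F_0(x)+D\nabla g(x)\|\le\tfrac12. \tag{10}$$

On $A$ we have $\langle F_0,F_0+D\nabla g\rangle\ge1$, so $x\notin A$.

By (10), $\bar\lambda\|\nabla g(x)\|\ge1/2$. Together with $\bar\lambda g(x)\le\varepsilon$, this gives $g(x)\le2\varepsilon\|\nabla g(x)\|$. Thus $x$ satisfies the first two inequalities that define $A$, and it must violate the third. We conclude that $\bar\lambda>2^K\varepsilon$, which proves the proposition. □

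Propositions 5.1–5.4 together give the main theorem of this section.

**Theorem 5.1.** *Consider normalized games with shared convex constraints. Let $\Lambda_{\rm mon}(\varepsilon)$ be the supremum of $\Lambda(\varepsilon)$ over the monotone games of all dimensions. Let $\Lambda_n(\varepsilon)$ be the supremum over all games with $n$ variables, with no convexity imposed on the objectives. Then, as $\varepsilon\downarrow0$,*

$$\log\log\Lambda_{\rm mon}(\varepsilon)=\Theta(1/\varepsilon),\qquad \log\Lambda_n(\varepsilon)=\Theta\big(\varepsilon^{-(n+1)/2}\big)\quad\text{for each fixed }n\ge2 .$$

## 6 Iteration Complexity of Augmented Lagrangian methods

We use the safeguarded method of [17] and [19, Algorithm 2], with a fixed growth factor and with the Euclidean norm in the penalty test.

---

**Algorithm 1** Safeguarded augmented Lagrangian method

**Inputs:** $\varepsilon\in(0,1)$, $\rho_1\ge1$, $\tau>1$, $\sigma\in(0,1)$ and $B\ge0$. Set $\delta=\varepsilon/10$, $\rho_{\nu,1}=\rho_1$ and $k=1$.

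1. For each $\nu$, choose $u^{\nu,k}\ge0$ with $\|u^{\nu,k}\|\le B$.
2. Find $x^k\in C$ such that, with $\lambda^{\nu,k}=(u^{\nu,k}+\rho_{\nu,k}g^\nu(x^k))_+$,
$$\operatorname{dist}\Big(0,\ F(x^k)+\big(\nabla_{x^\nu}g^\nu(x^k)\lambda^{\nu,k}\big)_\nu+N_C(x^k)\Big)\le\delta .$$
3. Stop if $(x^k,\lambda^k)$ passes the chosen test.
4. Put $V_{\nu,k}=\|\min\{-g^\nu(x^k),\lambda^{\nu,k}\}\|$. If $k=1$ or $V_{\nu,k}\le\sigma V_{\nu,k-1}$, keep $\rho_{\nu,k+1}=\rho_{\nu,k}$. Otherwise set $\rho_{\nu,k+1}=\tau\rho_{\nu,k}$.
5. Increase $k$ by one and return to Step 1.

---

Step 2 has a solution by (R1). For shared constraints, we say that the method uses *common multipliers* if all players choose the same vector in Step 1. Their multipliers and penalty parameters then coincide at every iteration. Unless stated otherwise, the constants below depend only on $\rho_1,\tau,\sigma$ and $B$.

### 6.1 On upper bounds

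Put $E=1+(1+\max_C\|F\|)\operatorname{diam}C$ and $b=\sqrt E+2B$. We fix a player, omit the index $\nu$, and write $g^k=g(x^k)$ and $s_k=\|g^k_+\|$.

**Proposition 6.1.** *Suppose that the game is convex and has feasible responses, or that it has shared convex constraints and common multipliers are used. Then*

$$0\le\lambda^k-\rho_kg^k_+\le u^k,\qquad \langle\lambda^k,g^k_-\rangle\le\min\{B^2/\rho_k,\ BV_k\}, \tag{11}$$

$$s_k\le V_k\le s_k+B/\rho_k,\qquad \sqrt{\rho_k}\,V_k\le b. \tag{12}$$

*Proof.* If $g_i^k\ge0$, then $\lambda_i^k=u_i^k+\rho_kg_i^k$ and $\min\{-g_i^k,\lambda_i^k\}=-g_i^k$. If $g_i^k<0$, then either $\lambda_i^k=0$, or $\lambda_i^k\le u_i^k$ and $|g_i^k|\le u_i^k/\rho_k\le u_i^k$. These observations and the Cauchy–Schwarz inequality give (11) and the first part of (12).

Apply (2) at a feasible response, or (3) at a feasible point. In either case $\langle\lambda^k,g^k\rangle\le E$. Hence $\rho_ks_k^2\le\langle\lambda^k,g_+^k\rangle\le E+B^2$, which gives the last inequality. □

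Call a maximal run of iterations with the same value of $\rho_k$ a *block*. If a block starts at iteration $a$, Step 4 shows that

$$V_k\le\sigma^{k-a}V_a\quad\text{for every $k$ in the block except possibly the last.} \tag{13}$$

**Theorem 6.1.** *(a) Under the assumptions of Proposition 6.1, Algorithm 1 finds an $\varepsilon$-AGP pair in $O(N\log^2(2E/\varepsilon))$ iterations.*

*(b) For a normalized game with shared convex constraints, Algorithm 1 with common multipliers finds an $\varepsilon$-CAKKT pair in*

$$O\big(\operatorname{lad}(\varepsilon/4)\log(2/\varepsilon)+\log^2(2/\varepsilon)\big)$$

*iterations. This is at most $\exp(O(1/\varepsilon))$ for monotone games. It is always $O(\varepsilon^{-(n+1)/2}\log(2/\varepsilon))$, with a constant that also depends on $n$.*

*Proof.* (a) If a player fails the AGP test at iteration $k$, then (11) and (12) give $\varepsilon/b<V_k\le b$ and $\rho_k<b^4/\varepsilon^2$. Only $O(\log(2E/\varepsilon))$ blocks have such a penalty parameter. By (13), each contains $O(\log(2E/\varepsilon))$ failures. Summing over the players proves (a).

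(b) Here $E\le3$, so $b$ is bounded by a constant. Put $w_k=\sqrt{\rho_k}V_k\le b$. Proposition 6.1 gives $s_k\le w_k$ and

$$\sum_i\lambda_i^k|g_i^k|\le w_k^2+2Bw_k\le2bw_k.$$

A failure of the test therefore implies $w_k>\varepsilon/(2b)$. By (13), every block contains $O(\log(2/\varepsilon))$ failures.

Call an iteration *late* if $\sqrt{\rho_k}\ge b^2/\delta$. There are $O(\log(2/\varepsilon))$ blocks that are not late, and they contribute $O(\log^2(2/\varepsilon))$ failures.

At a late iteration we have $s_k\le\delta$, $Bs_k\le\delta/2$ and $B^2/\rho_k\le\delta/4$. By (11), the sum of the products is at most $\rho_ks_k^2+\delta$. Thus a late failure satisfies

$$9\delta<\rho_ks_k^2\le b^2,\qquad s_k\le V_k\le2s_k, \tag{14}$$

where the last inequality uses $B/\sqrt{\rho_k}\le\delta\le\sqrt{\rho_k}\,s_k$. For any two late iterations $k$ and $l$, in either order, (3) and (11) give

$$\langle F(x^k),x^l-x^k\rangle\ge\rho_ks_k^2-\frac{B^2}{\rho_k}-(\rho_ks_k+B)s_l-\delta\ge\rho_ks_k(s_k-s_l)-2\delta .$$

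If $k$ is a failure and $s_l\le s_k/2$, the right-hand side is at least $5\delta/2=\varepsilon/4$.

Group the late failures by the integer $i$ for which $s_k\in(2^{-i-1},2^{-i}]$. Take one representative from each nonempty group of a given parity, in order of increasing $i$. These points form an $\varepsilon/4$-ladder. So there are at most $2\operatorname{lad}(\varepsilon/4)$ nonempty groups.

Within group $i$, (14) gives $9\delta\,4^i<\rho_k\le b^24^{i+1}$. The group therefore meets $O(\log(2/\varepsilon))$ blocks. Also $V_k\in(2^{-i-1},2^{1-i}]$, so by (13) the group has $O(1)$ elements in each block. This proves the general bound. The two special cases follow from Proposition 5.1. □

### 6.2 On lower bounds

The HALA method [19, Algorithm 1] updates each multiplier by a factor of the form $1+t/\sqrt{1+t^2}$, which is less than two. We need no other property of that method.

**Theorem 6.2.** *Consider Algorithm 1, or the HALA method with any penalty rule and initial multipliers at most $B$. However the subproblem solutions are selected, the number of iterations needed to find an $\varepsilon$-CAKKT pair is at least*

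1. *$\Omega(2^{n/2})$ for $\varepsilon=1/8$, on the games of Corollary 4.1;*
2. *$\exp(\Omega(1/\varepsilon))$, on the monotone games of Proposition 5.3;*
3. *$\Omega(\varepsilon^{-(n+1)/2})$ for fixed $n\ge2$, on the games of Proposition 5.4, with a constant that also depends on $n$.*

*Proof.* After $k$ iterations, the HALA multipliers are at most $2^kB$. If Algorithm 1 stops at iteration $k$, then $g^\nu(x^k)\le\varepsilon\mathbf 1$, so its multipliers are at most $B+\rho_1\tau^{k-1}$. In both cases, stopping requires $k\ge c\log\Lambda(\varepsilon)-c'$ for constants $c,c'>0$. The three lower bounds on $\Lambda(\varepsilon)$ finish the proof. □

**Remark 6.1.** The games of Corollary 4.1 have $E=O(n)$. With tolerance $1/8$, Algorithm 1 passes the AGP test on them after $O(\log^2 (2n))$ iterations, but it needs $\Omega(2^{n/2})$ iterations to pass the CAKKT test.

## 7 Conclusions and remarks

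The AGP and CAKKT tests differ only in the products that belong to violated constraints. In convex polynomial games with strictly feasible responses, bounding these products by $1/8$ is as hard as approximating an exact equilibrium. For normalized games with shared convex constraints, the cost no longer depends on the conditioning of the constraints. Even so, monotone games can require multipliers that are doubly exponential in $1/\varepsilon$.

For convex games, these results support the AGP test as a stopping rule. It certifies an approximate equilibrium, and under the assumptions of Theorem 6.1(a) it is reached after a number of outer iterations that is polylogarithmic in $1/\varepsilon$.

The results have three limitations. First, they are worst-case statements, and the hard constraints are ill-conditioned by design. Second, the iteration bounds do not include the cost of solving the subproblems. Third, Theorems 4.1 and 4.2 separate the two computational problems only if $\mathrm{FIXP}_a$ is harder than PPAD. The bounds on multipliers and iterations need no such hypothesis.

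We do not know whether Theorem 4.2 remains true for shared convex polynomial constraints, or whether the logarithmic factor in the fixed-dimensional bound of Theorem 6.1(b) can be removed.

## References

[1] R. Andreani, J. M. Martínez, and B. F. Svaiter. A new sequential optimality condition for constrained optimization and algorithmic consequences. *SIAM Journal on Optimization*, 20(6):3533–3554, 2010.

[2] A. Assos, I. Attias, Y. Dagan, C. Daskalakis, and M. Fishelson. Online learning and solving infinite games with an ERM oracle. In *Conference on Learning Theory*, 2023.

[3] E. G. Birgin and J. M. Martínez. Complexity and performance of an augmented Lagrangian algorithm. *Optimization Methods and Software*, 35(5):885–920, 2020.

[4] J. Bolte, A. Daniilidis, O. Ley, and L. Mazet. Characterizations of Łojasiewicz inequalities: subgradient flows, talweg, convexity. *Transactions of the American Mathematical Society*, 362(6):3319–3363, 2010.

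[5] L. F. Bueno, G. Haeser, and F. N. Rojas. Optimality conditions and constraint qualifications for generalized Nash equilibrium problems and their practical implications. *SIAM Journal on Optimization*, 29(1):31–54, 2019.

[6] K. Etessami, K. A. Hansen, P. B. Miltersen, and T. B. Sørensen. The complexity of approximating a trembling hand perfect equilibrium of a multi-player game in strategic form. In *Symposium on Algorithmic Game Theory*, 2014. (An earlier use of repeated squaring together with algebraic separation bounds, as in Steps 3 and 4 of the proof of Theorem 4.2.)

[7] K. Etessami and M. Yannakakis. On the complexity of Nash equilibria and other fixed points. *SIAM Journal on Computing*, 39(6):2531–2597, 2010.

[8] F. Facchinei and J.-S. Pang. *Finite-Dimensional Variational Inequalities and Complementarity Problems*. Springer, 2003.

[9] M. Feischl. Inf-sup stability implies quasi-orthogonality. *Mathematics of Computation*, 91, 2022. arXiv:2008.12198.

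[10] A. Filos-Ratsikas, K. A. Hansen, K. Høgh, and A. Hollender. FIXP-membership via convex optimization: games, cakes, and markets. In *IEEE Symposium on Foundations of Computer Science*, 2021.

[11] G. N. Grapiglia and Y. Yuan. On the complexity of an augmented Lagrangian method for nonconvex optimization. *IMA Journal of Numerical Analysis*, 41(2), 2021. arXiv:1906.05622.

[12] G. H. Hardy, J. E. Littlewood, and G. Pólya. *Inequalities*. Cambridge University Press, second edition, 1952.

[13] W. Hurewicz and H. Wallman. *Dimension Theory*. Princeton University Press, 1941.

[14] G. Jeronimo, D. Perrucci, and E. Tsigaridas. On the minimum of a polynomial function on a basic closed semialgebraic set and applications. *SIAM Journal on Optimization*, 23(1):241–255, 2013.

[15] W. B. Johnson and J. Lindenstrauss. Extensions of Lipschitz mappings into a Hilbert space. *Contemporary Mathematics*, 26:189–206, 1984.

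[16] M. I. Jordan, T. Lin, and M. Zampetakis. First-order algorithms for nonlinear generalized Nash equilibrium problems. *Journal of Machine Learning Research*, 24(38):1–46, 2023.

[17] C. Kanzow and D. Steck. Augmented Lagrangian methods for the solution of generalized Nash equilibrium problems. *SIAM Journal on Optimization*, 26(4):2034–2058, 2016.

[18] S. Kwapień and A. Pełczyński. The main triangle projection in matrix spaces and its applications. *Studia Mathematica*, 34, 1970.

[19] L. Mallma Ramirez, F. Navarro Rojas, and A. Ramos. On stationary conditions and the convergence of augmented Lagrangian methods for generalized Nash equilibrium problems. Preprint, February 2026.

[20] J. M. Martínez and B. F. Svaiter. A practical optimality condition without constraint qualifications for nonlinear programming. *Journal of Optimization Theory and Applications*, 118(1):117–133, 2003.

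[21] R. Mathias. The Hadamard operator norm of a circulant and applications. *SIAM Journal on Matrix Analysis and Applications*, 14(4):1152–1167, 1993.

[22] C. H. Papadimitriou, E.-V. Vlatakis-Gkaragkounis, and M. Zampetakis. The computational complexity of multi-player concave games and Kakutani fixed points. In *ACM Conference on Economics and Computation*, 2023.
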